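# A tight factor of two, in quasi-polynomial time, for dynamic programs with several additive accumulators and arbitrary monotone profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic and stochastic dynamic programs whose decisions add integer amounts to $d$ running totals, called accumulators. Each stage earns a sum of non-negative monotone functions of the individual accumulators. No growth, continuity or convexity condition is imposed, and there are no hard constraints on the accumulators. Treating one accumulator at a time gives an approximation ratio close to $d$. We give a $(2+\varepsilon)$-approximation algorithm that runs in quasi-polynomial time whenever $d$ and $1/\varepsilon$ are at most polylogarithmic. Any constant ratio below 2 is NP-hard to achieve, already for the take-or-leave function of Halman, Kellerer and Strusevich. We also show that their minimization problem with general monotone functions admits no approximation scheme unless $P=NP$, which answers their question. For minimization with non-negative weights and costs that grow polynomially up to a jump factor $\lambda$, the quasi-polynomial threshold for fixed $d\ge2$ is $(1+\lambda)/2$.

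*Keywords:* Combinatorial optimization; Non-linear Boolean programming; Monotone dynamic programming; Approximation threshold

## 1. Introduction

In many sequential decision problems, the value of a decision depends on totals built up by the earlier decisions. Halman, Kellerer, and Strusevich (2018) study the take-or-leave function

$$Z(\mathbf x)=\sum_{j=1}^n f_j\Big(\sum_{i=1}^j\alpha_ix_i\Big)x_j+\sum_{j=1}^n g_j\Big(\sum_{i=1}^j\alpha_i(1-x_i)\Big)(1-x_j),\tag{1}$$

where $\mathbf x\in\{0,1\}^n$, the weights $\alpha_j$ are positive integers, and $f_j,g_j$ are non-negative and non-decreasing. Their fully polynomial-time approximation schemes (FPTASs) rely on the growth condition

$$g(z')\le\lambda\,(z'/z)^r g(z)\qquad\text{for all integers } z'\ge z\ge1,\tag{2}$$

with a constant $r$ and $\lambda=1$. This excludes bonuses, quotas and other thresholds. They ask whether an FPTAS exists for general monotone functions.

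A short reduction shows that it does not, unless $P=NP$. It remains to determine what can be guaranteed without a growth condition, and how the guarantee depends on the number of running totals. We address this question in the following model.

A network has layers $V_0=\{v_0\},V_1,\dots,V_n$, where $n\ge2$. Its arcs join consecutive layers and may be parallel. Every node outside $V_n$ has a non-empty list of *decisions*. A decision is an explicitly given probability distribution on the arcs that leave the node. Each arc $e$ carries a vector $a(e)\in\mathbb Z^d$ and non-decreasing functions $f_{e,1},\dots,f_{e,d}:\mathbb Z\to\mathbb Z_{\ge0}$.

A *policy* $\pi$ chooses each decision from the arcs traversed so far, and thereby generates a path $e_1,\dots,e_n$. Our main problem is

$$\text{Maximize}\quad F(\pi)=\mathbb E\Big[\sum_{t=1}^n\sum_{i=1}^d f_{e_t,i}(y_{t,i})\Big],\qquad y_t=a(e_1)+\dots+a(e_t).\tag{3}$$

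The $d$ components of $y_t$ are the *accumulators*. Non-increasing profits can be included by adding negated copies of the accumulators. If every decision is a single arc, the problem is deterministic and a policy is simply a path.

We assume that the functions can be evaluated in polynomial time. Let $2^L$ bound the numbers $|a_i(e)|$, the function values and the denominators of the probabilities. The functions may be taken constant outside the attainable range. Let $N$ bound the length of the input as well as $n$, $d$ and $L$.

### 1.1. Take-or-leave with many chambers

Items arrive in a fixed order, and each is placed in one of $m$ chambers. The weight of an item may depend on the chamber. The item earns a profit that is a non-decreasing function of the load of its chamber. This is problem (3) with one node per layer, $m$ parallel arcs per stage and $d=m$. Function (1) is a special case with $m=2$.

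### 1.2. Operating against several targets

In each period a firm chooses a production mode, which yields random amounts of $d$ products. Its contracts pay bonuses when the cumulative output of a product reaches given levels by given dates. The nodes record the state of the equipment or of the market. This is a monotone stochastic dynamic program with a $d$-dimensional numerical state and discontinuous profits.

### 1.3. Results

For a maximization problem, a *$\rho$-approximation algorithm* returns a solution worth at least $1/\rho$ times the optimum. For a minimization problem, it returns one that costs at most $\rho$ times the optimum. A running time is *quasi-polynomial* if it is $2^{(\log N)^{O(1)}}$.

Our main result is a deterministic $(2+\varepsilon)$-approximation algorithm for problem (3) that requires

$$N^{O(d^2\varepsilon^{-1}\log(N/\varepsilon))}$$

time. The ratio depends neither on the number of accumulators nor on the number of discontinuities. For every fixed $d\ge2$, the constant 2 is optimal among quasi-polynomial algorithms, unless all of NP can be solved in quasi-polynomial time. We do not obtain polynomial time for the general problem.

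Section 2 reviews earlier work. Section 3 gives the lower bounds, and Section 4 presents the algorithm. Section 5 treats minimization, gives a polynomial-time algorithm for feasible systems of nested constraints, and shows that additivity of the accumulators is essential. Section 6 concludes.

## 2. Approaches to approximating dynamic programs

The general method of Woeginger (2000) converts a dynamic programming (DP) algorithm into an FPTAS by rounding the states geometrically and keeping, among close states, one that is best in a single order. In effect, one quantity is treated exactly, and the objective must be insensitive to small relative errors in the others. The geometric rounding scheme of Halman et al. (2018) has this form.

The $K$-approximation sets and functions of Halman, Klabjan, Li, Orlin, and Simchi-Levi (2014) handle arbitrary monotone functions and stochastic transitions, provided that the state is scalar. Halman and Nannicini (2019) allow vector actions in convex programs, still with a scalar state. Chen, Dawande, and Janakiraman (2014) treat states of fixed dimension under a discrete convexity assumption.

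These methods apply to problem (3) if the profits of all accumulators but one are ignored. The best of the $d$ resulting policies has ratio $d+\varepsilon$. We are not aware of a better published guarantee for (3), even in the deterministic case.

The same restriction appears in multiobjective optimization. Papadimitriou and Yannakakis (2000) approximate all objectives, and Herzel, Bazgan, Ruzika, Thielen, and Vanderpooten (2019) keep one of them exact. The closest precedent for our factor of two is due to Bazgan, Herzel, Ruzika, Thielen, and Vanderpooten (2023). For a constant number $p$ of objectives, they prove that there are approximation sets of polynomial size that match every solution exactly in some $\lceil p/2\rceil$ objectives. Their proof uses a theorem on majority tournaments by Alon, Brightwell, Kierstead, Kostochka, and Winkler (2006).

That existence result concerns a constant number of values, whereas (3) depends on $nd$ values through functions that vary with the path. Moreover, majority dominance is not transitive, so it cannot simply be applied stage by stage.

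The first phase of our algorithm repeatedly solves and refines an optimistic relaxation. This idea is familiar from abstraction refinement (Clarke, Grumberg, Jha, Lu, & Veith, 2003) and dynamic discretization discovery (Boland, Hewitt, Marshall, & Savelsbergh, 2017). We stop without waiting for the relaxation to become exact. The new step is to splice the optimistic solutions so that almost half of their profit is actually earned.

## 3. Take-or-leave problem: limits of approximability

We use the NP-complete problem PARTITION (Garey & Johnson, 1979): given positive integers $p_1,\dots,p_\nu$ with sum $2B$, decide whether some of them sum to $B$.

**Theorem 1.** *The following tasks are NP-hard for function (1):*

*(a) without constraints, approximating its maximum within a constant ratio below 2;*

*(b) without constraints, approximating its minimum within a constant ratio below $(1+\lambda)/2$, when all functions satisfy (2) for a fixed rational $\lambda>1$;*

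*(c) without constraints, deciding whether its minimum is zero;*

*(d) under one knapsack constraint, deciding whether its maximum is positive.*

**Proof.** Take items of weights $3p_1,\dots,3p_\nu,1,1$. All functions not specified below are zero. Put $P=\sum_{j\le\nu}p_jx_j$. At the last two items, the taken weight lies in $[3P,3P+2]$ and the left weight lies in $[3(2B-P),3(2B-P)+2]$.

For (a), let $f_{\nu+1}$ and $g_{\nu+2}$ be the indicator of $z\ge3B$. The maximum is 2 if $P=B$ is attainable, and at most 1 otherwise. For (d), keep only $f_{\nu+1}$ and bound the taken weight by $3B+2$.

For (b), let $f_{\nu+1}$ and $g_{\nu+2}$ equal 1 for $z\le3B+2$ and $\lambda$ otherwise. Let $g_{\nu+1}\equiv f_{\nu+2}\equiv\lambda$. The minimum is 2 if $P=B$ is attainable, and at least $1+\lambda$ otherwise. Scaling makes all values integral. For (c), replace the values 1 and $\lambda$ by 0 and 1. □

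Part (c) rules out every finite ratio for general monotone costs, and so answers the question of Halman et al. (2018).

Under a knapsack constraint, a growth condition on the $f_j$ alone does not help either. Take weights $p_1,\dots,p_\nu,B+1$ and capacity $B$. Let $g_{\nu+1}$ be the indicator of $z>2B+1$, and let all other functions vanish. The minimum is zero exactly when a partition exists. Hence, unless $P=NP$, Theorem 3 of that paper cannot hold in the case where only the $f_j$ are restricted.

## 4. Maximization problem: approximation by refinement and splicing

We prove a slightly stronger result, which is needed in Section 5.1. Let each arc also carry an integer $c(e)$ of either sign, with $|c(e)|\le2^L$. Let $C$ be the sum of these integers along the path, and let $C(\pi)$ be its expectation. Fix a rational $\varepsilon\in(0,1/2)$ and define

$$\gamma=\tfrac12-\varepsilon,\qquad Z^*=\max_\pi\{C(\pi)+\gamma F(\pi)\}.$$

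We will find a policy with $C(\pi)+F(\pi)\ge Z^*$.

### 4.1. A rounded DP formulation

For each accumulator $i$ we maintain a partition of $\mathbb Z$ into intervals of the form $(q-\ell,q]$, where the *length* $\ell$ is a power of two and divides $q$. Initially all lengths are $2^L$. Later, intervals are only halved. For $z\in\mathbb Z^d$, let $\operatorname{up}(z)$ be obtained by replacing each component by the right endpoint of its interval.

The *rounded DP* has states $(v,q)$ and starts at $(v_0,0)$. When an arc $e=(v,v')$ is traversed from state $(v,q)$, it computes $z=q+a(e)$, collects the *nominal profits* $f_{e,i}(z_i)$, and moves to $(v',\operatorname{up}(z))$. Multiples of $2^L$ are always endpoints, so all components of $z$ and $q$ stay in $[-n2^L,n2^L]$.

Backward induction gives a decision for every state that maximizes the expectation of $C$ plus $\gamma$ times the total nominal profit. Any policy for the original problem can be run in the rounded DP, where it has $z\ge y_t$ at every stage $t$. The optimal value of the rounded DP is therefore at least $Z^*$.

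We solve the rounded DP in rounds $k=1,\dots,T$, with successively finer partitions. From round $k$ we *store* all states $\sigma=(k,v,q)$ that its optimal policy reaches with positive probability. With each of them we record:

- its decision and its vector $q(\sigma)=q$;
- the interval $I_i(\sigma)$ of round $k$ that has right endpoint $q_i$, for each $i$;
- the probability $P(\sigma)$ that the policy of round $k$ reaches $\sigma$;
- the expected nominal profit $h(\sigma)$ that this policy collects after $\sigma$.

Let $C_k$ and $\Phi_k$ be the expectations of $C$ and of the total nominal profit in round $k$. Then

$$C_k+\gamma\Phi_k\ge Z^*.\tag{4}$$

The *weight* of an interval $I$ of accumulator $i$ at stage $t$ of round $k$ is the sum of $P(\sigma)h(\sigma)$ over the states of that stage and round with $I_i(\sigma)=I$. For fixed $i$, $t$ and $k$, these weights add up to at most $\Phi_k$.

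### 4.2. Splicing

A *spliced run* starts at the initial state $\sigma'_0$ of some round. At stage $t$ it applies the decision of $\sigma'_{t-1}$ and observes the arc $e_t$. Put

$$z_t=q(\sigma'_{t-1})+a(e_t),\qquad \rho_{t,i}=f_{e_t,i}(z_{t,i}).$$

Let $\sigma_t$ be the successor of $\sigma'_{t-1}$ along $e_t$ in its own round. If $t<n$, the run then switches to any stored state $\sigma'_t$ at the same node, possibly $\sigma_t$ itself. The *jump* at stage $t$ is

$$J_t=z_t-q(\sigma'_t).$$

Define

$$M^+_{t,i}=\max\{0,J_{1,i},\dots,J_{t-1,i}\},\qquad M^-_{t,i}=\max\{0,-J_{1,i},\dots,-J_{t-1,i}\}.$$

Call the pair $(t,i)$ *safe* if $M^+_{t,i}\ge nM^-_{t,i}$. Let $S$ be the sum of $\rho_{t,i}$ over the safe pairs, and let $W$ be the sum over the other pairs.

**Lemma 1.** *The true profit of the path of a spliced run is at least $S$.*

**Proof.** We have $y_1=z_1$ and $a(e_{t+1})=z_{t+1}-z_t+J_t$. Hence $y_t=z_t+\sum_{s<t}J_s$. For a safe pair, $\sum_{s<t}J_{s,i}\ge M^+_{t,i}-nM^-_{t,i}\ge0$. Monotonicity gives $f_{e_t,i}(y_{t,i})\ge\rho_{t,i}$. All other profits are non-negative. □

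### 4.3. Algorithm design and analysis

The algorithm uses the parameters

$$\eta=\frac{\varepsilon}{25nd},\qquad H=\lceil\log_{1+\varepsilon}(1/\eta)\rceil,\qquad L'=L+\lceil\log_2 2n\rceil,$$

$$\Lambda=3+n\big((n+1)L+\lceil\log_2nd\rceil\big),\qquad \Theta=N\Lambda\big((L'+3)(16n^2+1)\big)^{d(2H+1)},\qquad T=\lceil9\Lambda\Theta/\eta\rceil.$$

**Algorithm Splice**

**Step 1.** For each accumulator, start with the partition into intervals of length $2^L$.

**Step 2.** For $k=1,\dots,T$ do:

(a) Solve the rounded DP and store its states.

(b) Halve every interval of length greater than 1 whose weight exceeds $\Phi_k/T$ at some stage $t$, $1\le t<n$.

**Step 3.** By backward induction, find an initial state and a switching rule that maximize $\mathbb E[C+S]$ over spliced runs. The state of this DP before stage $t$ consists of $\sigma'_{t-1}$ and the $2d$ numbers $M^\pm_{t,i}$.

**Step 4.** Output the policy that keeps this state in memory and applies the decisions of the resulting spliced run.

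We will exhibit a randomized switching rule with $\mathbb E[C+S]\ge Z^*$. The rule need not be computed, because Step 3 finds one that is at least as good.

Every positive $h(\sigma)$, and hence every positive $\Phi_k$, lies in $[2^{-nL},nd2^L]$. Define the *grade* of a positive number $h$ as $\lfloor\log_{1+1/n}h\rfloor$, and give zero a grade of its own. At most $\Lambda$ grades occur. Choose a set $\mathcal K$ of at least $T/\Lambda$ rounds whose values $\Phi_k$ have the same grade.

Let $\bar C$ and $\bar\Phi$ be the averages of $C_k$ and $\Phi_k$ over $\mathcal K$. Then $\Phi_k\le2\bar\Phi$ for $k\in\mathcal K$. From now on we use only the states of these rounds, and put $\mu(\sigma)=P(\sigma)/|\mathcal K|$. On the states of any one stage, $\mu$ is a probability distribution, and

$$\sum_\sigma\mu(\sigma)h(\sigma)\le\bar\Phi.\tag{5}$$

Refinement ensures that no interval on which rounding occurs carries much of this sum.

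**Lemma 2.** *Fix a stage $s$ with $1\le s<n$, an accumulator $i$, and an interval $I$ of length greater than 1. Then, summing over the states of stage $s$,*

$$\sum_{\sigma:\ I_i(\sigma)=I}\mu(\sigma)h(\sigma)\le3\Lambda\bar\Phi/T.$$

**Proof.** The weight of $I$ exceeds $\Phi_k/T$ in at most one round $k$, since $I$ is then halved. If that round belongs to $\mathcal K$, the weight in it is at most $2\bar\Phi$. The sum is therefore at most $2\bar\Phi/|\mathcal K|+\bar\Phi/T$. □

A *grouping* at stage $s$ is a partition of the states of that stage into classes, such that the states of a class have the same node and the same grade of $h$. Groupings at the stages $1,\dots,n-1$ define a random spliced run. The run starts in a uniformly chosen round of $\mathcal K$. At stage $s$ it draws $\sigma'_s$ from $\mu$ conditioned on the class of $\sigma_s$.

We also allow the groupings to be random, independently across stages. This averages the switching probabilities at each stage, so the run is still a Markov chain.

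**Lemma 3.** *In such a run, $\sigma_s$ and $\sigma'_s$ both have distribution $\mu$. Consequently,*

$$\mathbb E[C]=\bar C,\qquad\mathbb E[S+W]=\bar\Phi.\tag{6}$$

*Given $\sigma'_s=\sigma$, the expected nominal profit after stage $s$ is at most $3h(\sigma)$.*

**Proof.** Following the stored decisions carries $\mu$ at one stage to $\mu$ at the next. Resampling within a class preserves $\mu$. This proves the first claim by induction, and (6) follows by summing over the stages.

A switch multiplies $h$ by at most $1+1/n$. By backward induction, the expected remaining nominal profit is at most $(1+1/n)^{n-s-1}h(\sigma)\le3h(\sigma)$. □

We now attribute safe and unsafe profit to individual jumps. For $1\le s<n$, let $G_s$ be the sum of $\rho_{t,i}$ over the pairs $(t,i)$ with $t>s$ such that

$$J_{s,i}>0\quad\text{and}\quad|J_{\tau,i}|\le J_{s,i}/n\ \text{ for all }\tau<t,\ \tau\ne s.$$

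Let $D_s$ be the sum of $\rho_{t,i}$ over the pairs with $t>s$ such that

$$J_{s,i}<0\quad\text{and}\quad|J_{\tau,i}|\le n|J_{s,i}|\ \text{ for all }\tau<t,\ \tau\ne s.$$

A pair counted in $G_s$ is safe, and it is counted for only one $s$, because $n\ge2$. An unsafe pair $(t,i)$ is counted in $D_s$ for a stage $s$ that attains $M^-_{t,i}$. Thus, in every run,

$$\sum_sG_s\le S,\qquad\sum_sD_s\ge W.\tag{7}$$

A switch from $\sigma$ to $\sigma'$ is as likely as the reverse switch. This alone does not balance $G_s$ against $D_s$, since the sign of a jump may be correlated with the sizes of the other jumps and with the later profits. The next lemma removes this correlation at one stage.

**Lemma 4.** *Fix independent random groupings at all stages other than $s$. There is a grouping at stage $s$ for which*

$$\mathbb E\big[(1+\varepsilon)^2G_s-D_s\big]\ge-\varepsilon\bar\Phi/n.$$

**Proof.** If $h(\sigma)>0$ has grade $j$, put $\hat h(\sigma)=(1+1/n)^{j+1}$. If $h(\sigma)=0$, put $\hat h(\sigma)=0$. Then $h\le\hat h\le2h$. For a state $\sigma$ of stage $s$ and a real $u\ge0$, define

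$$\varphi_{\sigma,i}(u)=\Pr\big[\,|J_{\tau,i}|\le u\text{ for all }\tau<s\ \big|\ \sigma_s=\sigma\big],$$

$$\psi_{\sigma,i}(u)=\frac1{3\hat h(\sigma)}\,\mathbb E\Big[\sum_{t>s}\rho_{t,i}\,\mathbf 1\{|J_{\tau,i}|\le u\text{ for all }s<\tau<t\}\ \Big|\ \sigma'_s=\sigma\Big].$$

If $h(\sigma)=0$, the expectation vanishes by Lemma 3, and we put $\psi_{\sigma,i}=0$.

Neither function depends on the grouping at stage $s$. Both are non-decreasing with values in $[0,1]$. Jumps are integers of absolute value at most $2^{L'}$, so both functions are constant for $u<1$ and for $u\ge2^{L'}$.

*The grouping.* Round each value $w\in[0,1]$ up to the least number $w^*\ge w$ of the form $\eta(1+\varepsilon)^j$, $0\le j\le H$. Then

$$w\le w^*\le(1+\varepsilon)w+\eta.\tag{8}$$

The *type* of $\sigma$ consists of its node, the grade of $h(\sigma)$, and the following data for each $i$:

1. the length $\ell$ of $I_i(\sigma)$;
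2. the sequences $\varphi_{\sigma,i}(2^\kappa)^*$ and $\psi_{\sigma,i}(2^\kappa)^*$, for $\kappa=-1,0,\dots,L'$;
3. the residue of $\lfloor4n\,q_i(\sigma)/2^\kappa\rfloor$ modulo $16n^2+1$, for each *critical* $\kappa$.

Here $\kappa$ is critical if $2^\kappa=\ell$, or if one of the two sequences increases between $\kappa-1$ and $\kappa$. There are at most $2H+1$ critical exponents.

Each sequence is determined by where, if at all, it first reaches each of the $H$ values above $\eta$. So it has at most $(L'+3)^H$ possibilities, and there are at most $\Theta$ types.

Group the states by type. For $\sigma,\sigma'$ in a class $A$, the event $(\sigma_s,\sigma'_s)=(\sigma,\sigma')$ has probability $\mu(\sigma)\mu(\sigma')/\mu(A)$, which is symmetric in the two states. Given this event, the parts of the run before and after the switch are independent.

Fix $i$, and consider only the terms of $G_s$ and $D_s$ that belong to accumulator $i$. Let $\ell$ be the common length of $I_i(\sigma)$ and $I_i(\sigma')$, and put $\Delta=q_i(\sigma)-q_i(\sigma')$. Since $z_{s,i}\in I_i(\sigma)$,

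$$\Delta-\ell<J_{s,i}\le\Delta.\tag{9}$$

*Pairs with $\Delta=0$.* If $\ell=1$, the jump is zero and contributes nothing. If $\ell>1$, the two states have the same interval, and the conditional contribution to $D_s$ is at most $3h(\sigma')$. By Lemma 2, all these pairs together contribute at most

$$\sum_A\sum_{\sigma\in A}\frac{\mu(\sigma)}{\mu(A)}\cdot\frac{9\Lambda\bar\Phi}{T}\le\frac{9\Lambda\Theta}{T}\,\bar\Phi\le\eta\bar\Phi\tag{10}$$

to $\mathbb E[D_s]$.

*Pairs with $\Delta\ne0$.* Let $\kappa$ be critical. The two integer parts in item 3 are either equal or differ by at least $16n^2+1$. In the first case $2^\kappa>4n|\Delta|$, and in the second $2^\kappa<|\Delta|/(4n)$. Therefore

$$\text{no critical }\kappa\text{ satisfies }\ |\Delta|/(4n)\le2^\kappa\le4n|\Delta|.\tag{11}$$

As $\ell$ divides $\Delta$, we have $\ell\le|\Delta|$, and (11) gives $\ell<|\Delta|/(4n)$. By (9), the jump has the sign of $\Delta$, and $|\Delta|/2\le|J_{s,i}|\le2|\Delta|$.

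Put $u_1=|\Delta|/(2n)$ and $u_2=2n|\Delta|$. The largest power of two not exceeding $u_1$ and the smallest power of two not below $u_2$ both lie in the range of (11). Hence the rounded functions $\varphi^*_{\sigma,i}$ and $\varphi^*_{\sigma',i}$ take one and the same value throughout $[u_1,u_2]$. The same holds for $\psi^*_{\sigma,i}$ and $\psi^*_{\sigma',i}$.

Only pairs with $\Delta<0$ contribute to $D_s$. Take such a pair $(\sigma,\sigma')$, and write $\hat h=\hat h(\sigma)=\hat h(\sigma')$. Its conditional contribution to $D_s$ is at most

$$3\hat h\,\varphi_{\sigma,i}(u_2)\,\psi_{\sigma',i}(u_2).$$

The reverse pair $(\sigma',\sigma)$ has the same probability and a positive jump. Its conditional contribution to $G_s$ is at least $3\hat h\,w_1w_2$, where

$$w_1=\varphi_{\sigma',i}(u_1),\qquad w_2=\psi_{\sigma,i}(u_1).$$

By (8) and the equality of the rounded values,

$$\varphi_{\sigma,i}(u_2)\,\psi_{\sigma',i}(u_2)\le\big((1+\varepsilon)w_1+\eta\big)\big((1+\varepsilon)w_2+\eta\big)\le(1+\varepsilon)^2w_1w_2+4\eta.$$

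Using (5), the pairs with $\Delta\ne0$ therefore contribute at most

$$12\eta\sum_\sigma\mu(\sigma)\hat h(\sigma)\le24\eta\bar\Phi\tag{12}$$

to $\mathbb E[D_s-(1+\varepsilon)^2G_s]$. Adding (10) and (12) over all $i$ gives $25d\eta\bar\Phi=\varepsilon\bar\Phi/n$. □

The grouping in Lemma 4 depends on both the earlier and the later groupings. To satisfy all stages at once, we use the theorem of Nash (1951): every game with finitely many players, each having finitely many pure strategies, has an equilibrium in independent mixed strategies.

**Theorem 2.** *Algorithm Splice finds a policy $\pi$ such that*

$$C(\pi)+F(\pi)\ge C(\pi^*)+\big(\tfrac12-\varepsilon\big)F(\pi^*)$$

*for every policy $\pi^*$. It requires $N^{O(d^2\varepsilon^{-1}\log(N/\varepsilon))}$ time. In particular, problem (3) admits a $(2+\varepsilon)$-approximation algorithm with this running time.*

**Proof.** Consider the game whose players are the stages $s=1,\dots,n-1$. The pure strategies of player $s$ are the groupings at stage $s$, and the payoff is $\mathbb E[(1+\varepsilon)^2G_s-D_s]$. Take a mixed equilibrium. No player gains by deviating, so by Lemma 4 every payoff is at least $-\varepsilon\bar\Phi/n$. Summing over the players and using (7), we get

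$$\mathbb E[W]\le(1+\varepsilon)^2\,\mathbb E[S]+\varepsilon\bar\Phi.$$

Together with (6), this gives

$$\mathbb E[S]\ge\frac{1-\varepsilon}{1+(1+\varepsilon)^2}\,\bar\Phi\ge\gamma\bar\Phi.$$

By (4) and (6), $\mathbb E[C+S]\ge\bar C+\gamma\bar\Phi\ge Z^*$.

This randomized switching rule uses no information about future arcs. The rule found in Step 3 is thus at least as good, and Lemma 1 proves the guarantee. For problem (3), take $c\equiv0$ and replace $\varepsilon$ by $\varepsilon/8$.

We turn to the running time. Each round halves at most $nT$ intervals per accumulator. Hence each accumulator has at most $2n+1+nT^2$ endpoints in $[-n2^L,n2^L]$. Since $T\ge N$, Step 2 handles $T^{O(d)}$ states.

A component of a jump is an arc weight plus the difference of two endpoints. So each $M^\pm_{t,i}$ takes $T^{O(1)}$ values, and Step 3 also handles $T^{O(d)}$ states. All probabilities and expectations computed by the algorithm are rationals of polynomial length. Finally, $\log T=O(dH\log N)$ and $H=O(\varepsilon^{-1}\log(N/\varepsilon))$. □

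By Theorem 1(a), the constant 2 cannot be lowered for any $d\ge2$, unless all of NP can be solved in quasi-polynomial time. Under the same assumption, Theorem 1(d) shows that a hard knapsack constraint cannot be added to problem (3).

## 5. Extensions

### 5.1. Minimization problem

By Theorem 1(c), minimization needs some restriction on the functions. We allow jumps of bounded ratio, that is, condition (2) with any $\lambda\ge1$.

**Theorem 3.** *Suppose that all vectors $a(e)$ are non-negative and all functions satisfy (2). For fixed $d$, $r\ge1$ and $\varepsilon\in(0,1/2)$, the problem of minimizing the objective of (3) admits a quasi-polynomial algorithm with ratio $(1+4\varepsilon)(1+\lambda)/2$.*

**Proof.** Let $b$ be the least integer with $\delta:=2^{1-b}\le\varepsilon/(2nr)$. Along a path, put $w_0=0$. Obtain $w_t$ from $w_{t-1}+a(e_t)$ by keeping the $b$ leading binary digits of each component and setting the others to zero. By induction,

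$$w_t\le y_t\le(1+\delta)^tw_t.$$

Include $w_t$ in the node. The expanded network has size $(N/\varepsilon)^{O(d)}$ and the same policies as the original one.

For an arc $e$ that enters a node with label $w$, put $u_{e,i}=f_{e,i}(\lfloor(1+\delta)^nw_i\rfloor)$. Since $(1+\delta)^{nr}\le1+\varepsilon$, every path with $e_t=e$ satisfies

$$f_{e,i}(y_{t,i})\le u_{e,i}\le\lambda(1+\varepsilon)f_{e,i}(y_{t,i}).$$

This also holds when $y_{t,i}=0$, because then $w_i=0$.

Give the arc $e$ the vector $-a(e)$, the constant $c(e)=-\sum_iu_{e,i}$, and the non-decreasing profits

$$z\mapsto\max\big\{0,\ u_{e,i}-f_{e,i}(\max\{-z,0\})\big\}.$$

Let $Z(\pi)$ be the original expected cost, and let $U(\pi)$ be the expected sum of the numbers $u_{e,i}$ along the path. In the new instance, $C=-U$ and $F=U-Z$. For an optimal $\pi^*$, Theorem 2 gives

$$Z(\pi)\le\big(\tfrac12+\varepsilon\big)U(\pi^*)+\big(\tfrac12-\varepsilon\big)Z(\pi^*)\le(1+2\varepsilon)(1+\varepsilon)\,\frac{1+\lambda}2\,Z(\pi^*).$$

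Finally, $(1+2\varepsilon)(1+\varepsilon)\le1+4\varepsilon$. □

Theorem 1(b) gives the matching lower bound.

### 5.2. Several families of nested constraints

Consider the system

$$\sum_{j=1}^t\alpha_{ij}x_j\ge b_{it},\qquad1\le i\le d,\quad1\le t\le n,\qquad\mathbf x\in\{0,1\}^n.\tag{13}$$

The coefficients are integers of either sign with $|\alpha_{ij}|\le2^L$, so both knapsack and covering constraints are included. Maximizing the weight of the satisfied constraints is a case of problem (3). If the system is feasible, polynomial time suffices for fixed $d$ and $\varepsilon$.

We use the following result of Erdős (1945). If $K$ real numbers all exceed $w$ in absolute value, their sum with independent uniform signs lies in a given closed interval of length $2w$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}\le K^{-1/2}$.

**Theorem 4.** *If (13) is feasible, then in $N^{O(d/\varepsilon^2)}$ time one can find two Boolean vectors with the following property. If each $x_j$ is copied from one of the two by an independent fair choice, then each constraint of (13) holds with probability at least $1/2-\varepsilon$.*

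**Proof.** Put $K=\lceil1/\varepsilon^2\rceil$ and $M=7dLn^4(n+1)^K$. Run $2M+2$ rounds of the rounded DP of Section 4.1. In round $k$, find a vector $\mathbf x^k$ whose nominal values satisfy $z_{t,i}\ge b_{it}$ for all $i$ and $t$. Such a vector exists because (13) is feasible. Then halve every interval of length greater than 1 that this round uses. Each such interval is thus used in at most one round.

Fix a constraint $(i,t)$. Let $\omega_k$ be the greatest length of an interval of accumulator $i$ used in round $k$ before stage $t$, with $\omega_k=1$ if $t=1$. The total rounding error before stage $t$ lies between 0 and $n(\omega_k-1)$.

Call an ordered pair $(k,l)$ of distinct rounds *poor* for $(i,t)$ if $\omega_k\ge\omega_l$, $\omega_k>1$, and $\mathbf x^k$ and $\mathbf x^l$ differ on fewer than $K$ items $j\le t$ with $|\alpha_{ij}|>2n\omega_k$.

To count the poor pairs, fix $l$, $i$, $t$, the value $\omega=\omega_k$, and a stage $s<t$ at which round $k$ uses an interval of length $\omega$. There are at most $(n+1)^K$ choices for the set of large items on which the two vectors differ. The other items change the accumulator by at most $2n^2\omega$, and rounding changes it by at most $n\omega$.

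So the right endpoint of the interval is a multiple of $\omega$ within $3n^2\omega$ of a number determined by these choices. This leaves at most $7n^2$ intervals, each of which determines $k$. Hence, for each $l$, at most $M$ rounds $k$ form a pair $(k,l)$ that is poor for some constraint.

Since $\binom{2M+2}2>(2M+2)M$, some two rounds $k,l$ are not poor in either order for any constraint. Find them by enumeration and output their vectors.

For the random vector $\mathbf x$, the left-hand side of constraint $(i,t)$ is the average of its values at $\mathbf x^k$ and $\mathbf x^l$, plus $\xi=\sum\pm\alpha_{ij}/2$. The sum runs over the items $j\le t$ on which the vectors differ, and the signs are independent and uniform.

Let $\omega=\max\{\omega_k,\omega_l\}$. The average is at least $b_{it}-n(\omega-1)$. If $\omega=1$, the constraint holds whenever $\xi\ge0$, which has probability at least $1/2$. Otherwise, at least $K$ terms of $\xi$ exceed $n\omega$ in absolute value. Conditioning on the other terms, Erdős's bound gives $\Pr[|\xi|\le n\omega]\le\varepsilon$. By symmetry, $\Pr[\xi>n\omega]\ge1/2-\varepsilon$.

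Each rounded DP has $(nM)^{O(d)}$ states, which gives the running time. □

### 5.3. More general transitions and profits

Two features of problem (3) cannot be dropped. First, each profit term must depend on a single accumulator. If the two indicators in the proof of Theorem 1(a) are multiplied instead of added, it is NP-hard to decide whether the optimum is positive.

Second, the transitions cannot be arbitrary monotone maps, although these are allowed in the scalar framework of Halman et al. (2014). If surplus can be discarded, the simple ratio $d$ of Section 2 is already optimal.

**Theorem 5.** *Suppose that an arc may also replace an accumulator $y$ by $\min\{y,0\}$. For every fixed $d\ge2$, it is NP-hard to approximate the deterministic maximization problem within a constant ratio below $d$.*

**Proof.** Take an instance of PARTITION. Number the pairs of accumulators $k=1,\dots,R$, where $R=\binom d2$, and put $\beta_k=(B+1)^{R-k}$. The network consists of $R$ consecutive blocks.

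In block $k$, each number $\beta_kp_j$ is added to one accumulator of pair $k$, chosen by the decision-maker. Both accumulators of the pair are then replaced by $\min\{y-\beta_kB,0\}$. At the end of the network, each non-negative accumulator earns 1.

If a partition exists, all accumulators can end at zero, and the profit is $d$. Suppose that none exists. All accumulators are non-positive between blocks, so one accumulator of pair $k$ is at most $-\beta_k$ after block $k$. The later blocks raise it by at most $B\sum_{l>k}\beta_l=\beta_k-1$, and it ends negative. This holds for every pair, so the profit is at most 1. □

## 6. Conclusion

Without a growth condition, the take-or-leave problem has no approximation scheme unless $P=NP$. Its two accumulators nevertheless already show the worst case for a much larger class. For deterministic and stochastic dynamic programs with any fixed number $d\ge2$ of unconstrained additive accumulators and separable non-negative monotone profits, the threshold for quasi-polynomial approximation is 2. For minimization with non-negative weights under condition (2), it is $(1+\lambda)/2$.

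The main open question is whether Theorem 2 holds in polynomial time for fixed $d$ and $\varepsilon$. The only super-polynomial quantity in the proof is the number of types in Lemma 4, which record logarithmically many breakpoints. Theorem 4 shows that this cost can be avoided for feasible systems of nested constraints.
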